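\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{e_{\mathrm p}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
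\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Inf}{I}

\begin{document}

\title[Entropy production of fractional Langevin equations]{The entropy production of Langevin equations driven by multivariate fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stationary solution of $dX=b(X)dt+dB$, where $B$ is a non-degenerate multivariate fractional Brownian motion with arbitrary Hurst exponents $H_1,\dots,H_d\in(0,1)$, and $b$ is $C^3$, globally Lipschitz and dissipative. We determine the growth rate of the relative entropy between a trajectory and its time reversal. This entropy is finite exactly when the asymmetry parameters of the noise vanish and $b_i$ does not depend on $x_j$ whenever $H_i-H_j\ge1/2$. In that case the log-likelihood ratio per unit time converges in $L^1$, and we identify its limit, the entropy production rate: it is twice the Cameron--Martin energy per unit time of $b(X)$, plus the mean divergence of $b$. The rate vanishes only if $X$ is reversible. If no Hurst exponent equals $1/2$, it is strictly positive for every non-affine drift in this class. When all exponents are below $1/2$ and the asymmetry parameters vanish, it is a weighted integral of the lead-lag asymmetry of a cross-covariance. For the multivariate fractional Ornstein--Uhlenbeck process we obtain it in closed form.
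\end{abstract}

\maketitle

\section{Introduction}

In this paper we compute the rate at which a stationary system driven by fractional noise reveals the direction of time. Our starting point is the multivariate fractional Ornstein--Uhlenbeck process (mfOU) of Dugo, Giorgio and Pigato \cite{DGP}, which is driven by a multivariate fractional Brownian motion (mfBm). They identify two sources of temporal asymmetry: the antisymmetric parameter $\eta$ of the noise, and the differences between the speeds of mean reversion. In the application to volatility \cite{DGP2}, such asymmetries produce spillovers between markets. Two questions follow. How large is the asymmetry, measured as statistical evidence per unit time? And what happens when the mean reversion is not linear?

We study these questions for the equation
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dB_t ,\qquad X_t\in\R^d,
\end{equation}
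where $B$ is a non-degenerate mfBm and $b$ is $C^3$, globally Lipschitz and dissipative. The drift need not be a gradient or a contraction, so multi-well systems are included. Let $P_T$ be the law of the stationary solution on $[0,T]$ and $\check P_T$ the law of the same path read backwards. The standard measure of irreversibility is the entropy production rate
\[
\ep=\lim_{T\to\infty}\frac1T\Ent(P_T\,|\,\check P_T).
\]
For Markov diffusions it is a quadratic functional of the stationary probability current. The usual derivation relies on the Markov property and the Fokker--Planck equation, and for \eqref{sde} even the existence of the limit is not clear.

We first show that the entropy is finite if and only if $\eta=0$ and no component of the drift depends on a coordinate whose Hurst exponent is smaller than its own by $1/2$ or more. Our main result is that in this case the limit exists and
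\begin{equation}\label{intro}
\ep=2\int_\R\tr\big(F(\xi)^{-1}\mu(d\xi)\big)+\E[\dv b(X_0)],
\end{equation}
where $F$ is the spectral density of $\dot B$ and $\mu$ is the spectral measure of the force $b(X)$. The log-likelihood ratio itself obeys a law of large numbers, so $\ep$ is the optimal error exponent for testing the direction of time at a fixed level. Although $X$ is in general neither Gaussian nor Markov, this exponent is determined by its two-time distributions.

We then show that $\ep=0$ only when $X$ is reversible. If no Hurst exponent equals $1/2$, we deduce that $\ep>0$ for every non-affine drift, even in dimension one, where the corresponding Brownian systems are all in equilibrium. When all exponents are below $1/2$ we rewrite \eqref{intro} in terms of lagged cross-covariances, and for the mfOU we evaluate it explicitly.

The proof starts from an exact expression for $dP_T/d\check P_T$. The main difficulty is its boundary term. Since the noise has memory, $X_0$ is correlated with the whole future of $B$. Its conditional density is not explicit, and it has to be evaluated on the noise reconstructed from the reversed path, which need not look like an mfBm. We prove a Gaussian lower bound for this density, uniform in $T$, and use it to show that the boundary term is $o(T)$.

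\emph{Related work:} The reversibility criterion for diffusions is due to Kolmogorov \cite{Kol}. For entropy production of Markov processes see \cite{LS,JQQ,DCP}; recent extensions to infinite-dimensional equations with white-in-time noise are in \cite{DZZ,LG}. The stationary solutions we use were introduced by Hairer \cite{Hai}, see also \cite{HO}. Gaussian-type bounds for their densities are in \cite{LPS}, and the time reversal of drifted fractional Brownian motion with $H>1/2$ on a finite interval is studied in \cite{DS}. A test of $\eta=0$ for the mfBm is given in \cite{BYZ}.

In the physics literature, ratios of path probabilities for Gaussian noise with memory are computed by path integrals, see \cite{ZBCK,PV} and, for fractional noise, \cite{KKK,MS}. The formula in Theorem \ref{th:rough} below is what one obtains by formally averaging the action difference of \cite{MS} and discarding boundary terms. The special role of harmonic forces was noticed for active particles in \cite{Fod,DBE} and, at the level of the action, for fractional noise in \cite{MS}. We know of no earlier proof of the existence, value or strict positivity of $\ep$ for a nonlinear equation with fractional noise. Our change of measure is the Ramer--Kusuoka theorem \cite{Ram,Kus}. In the proof of positivity we borrow two ideas: the link between concentration and specific entropy \cite{Mar}, and the use of the response of a path law to shifts in order to detect reversibility \cite{RT}.

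We write $b'=(\partial_jb_i)_{ij}$ for the Jacobian matrix and $\hat f(\xi)=\int e^{-\ii\xi t}f(t)dt$. Relative entropy is denoted by $\Ent(\cdot|\cdot)$ and mutual information by $\Inf(\cdot\,;\cdot)$. The symbol $B_{[s,t]}$ stands for the increments of $B$ in $[s,t]$. Constants $C$ may change from line to line and, unless $T$ is fixed, do not depend on $T$.

\emph{Outline:} Section \ref{sec:def} introduces the process. Section \ref{sec:res} states the results, and Section \ref{sec:sum} discusses what remains open. All proofs are in Section \ref{sec:proofs}. The appendix lists the classical tools that they use.

\section{Definition of the process and main properties}\label{sec:def}

\subsection{The driving noise}
An mfBm with exponents $H_1,\dots,H_d\in(0,1)$ is a continuous centered Gaussian process $(B_t)_{t\in\R}$ in $\R^d$ with stationary increments, such that $(B^i_{ct})_{i,t}$ and $(c^{H_i}B^i_t)_{i,t}$ have the same law for all $c>0$. We set
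\[
H_{ij}=H_i+H_j,\qquad s_i=H_i-\tfrac12,\qquad D=\diag(s_1,\dots,s_d).
\]
We use the parametrization of \cite{ACLP,DGP}. The law of $B$ is determined by the covariance $\Sigma_{ij}=\sigma_i\sigma_j\rho_{ij}$ of $B_1$ and by an antisymmetric matrix $\eta$, whose entry $\eta_{ij}$ is a non-zero multiple of $\E[B^i_2B^j_1-B^i_1B^j_2]$. When $\eta=0$,
\begin{equation}\label{cov}
\E[B^i_tB^j_s]=\tfrac12\Sigma_{ij}\big(|t|^{H_{ij}}+|s|^{H_{ij}}-|t-s|^{H_{ij}}\big),
\end{equation}
and $(B_{-t})_t$ has the law of $B$. By the spectral representation in \cite{DP,ACLP}, the Wiener integral $B(f)=\int f\cdot dB$ satisfies
\[
\E[B(f)^2]=\frac1{2\pi}\int_\R\hat f(\xi)^*F(\xi)\hat f(\xi)\,d\xi,\qquad
F(\xi)=\overline{F(-\xi)}=\xi^{-D}Q\,\xi^{-D}\quad(\xi>0).
\]
Here $Q$ is Hermitian, $\operatorname{Re}Q_{ij}=\Sigma_{ij}\Gamma(H_{ij}+1)\sin(\pi H_{ij}/2)$, and $\operatorname{Im}Q_{ij}$ is a non-zero multiple of $\eta_{ij}$. In particular $F$ is real and even when $\eta=0$.

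\subsection{The stationary solution}
The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The matrix $Q$ is positive definite. The drift $b$ is of class $C^3$, $b'$ is bounded, and $x\cdot b(x)\le C-\lambda|x|^2$ for some $\lambda>0$.
\end{assumption}

Let $\cF_t=\sigma(B_r-B_s:r,s\le t)$. As in \cite{Hai,HO}, we only consider solutions that do not anticipate the noise.

\begin{definition}\label{def:stat}
A \emph{stationary solution} is a stationary continuous process $(X_t)_{t\in\R}$ such that $B_t=X_t-X_0-\int_0^tb(X_s)ds$ has the law of the given mfBm and, for every $t$, $X_t$ and $B$ are conditionally independent given $\cF_t$.
\end{definition}

\begin{proposition}\label{prop:stat}
A stationary solution exists and is unique in law. It is ergodic, and $\E|X_0|^2<\infty$.
\end{proposition}

We write $Z_t=b(X_t)$ for the force and $\mu$ for its matrix spectral measure, so that $\E[Z_tZ_0^\top]=\int e^{\ii\xi t}\mu(d\xi)$. On $C([0,T];\R^d)$ let $(Rx)_t=x_{T-t}$. We denote by $P_T$ the law of $(X_t)_{0\le t\le T}$ and by $\check P_T$ its image under $R$. The process is \emph{reversible} if $P_T=\check P_T$ for all $T$.

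\section{Entropy production}\label{sec:res}

\subsection{Finiteness and value}
Consider the condition
\begin{equation}\label{F}
\eta=0,\qquad\text{and}\qquad \partial_jb_i\equiv0\ \text{ whenever }H_i-H_j\ge\tfrac12. \tag{F}
\end{equation}
Its second part is void if the exponents are all equal, all at most $1/2$, or all at least $1/2$.

\begin{theorem}\label{th:fin}
Let Assumption \ref{ass} hold and let $T>0$. If \eqref{F} holds, then $P_T$ and $\check P_T$ are equivalent and $\Ent(P_T|\check P_T)<\infty$. If \eqref{F} fails, then $P_T$ is not absolutely continuous with respect to $\check P_T$. If $\eta\ne0$, the two laws are mutually singular.
\end{theorem}

Thus $\ep=+\infty$ when \eqref{F} fails. The next theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} and \eqref{F} hold. Then $\mu(\{0\})=0$ and the energy
\[
\cE=\int_\R\tr\big(F(\xi)^{-1}\mu(d\xi)\big)=\sum_{i,j}(Q^{-1})_{ij}\int_\R|\xi|^{H_{ij}-1}\mu_{ji}(d\xi)
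\]
is finite. As $T\to\infty$,
\[
\frac1T\log\frac{dP_T}{d\check P_T}(X)\longrightarrow 2\cE+\E[\dv b(X_0)]\qquad\text{in }L^1(\PP).
\]
In particular the entropy production rate exists and $\ep=2\cE+\E[\dv b(X_0)]$.
\end{theorem}

\begin{corollary}\label{cor:stein}
Under the hypotheses of Theorem \ref{th:main}, for every $a\in(0,1)$,
\[
\lim_{T\to\infty}\frac1T\log\,\inf\big\{\check P_T(A):P_T(A)\ge a\big\}=-\ep .
\]
\end{corollary}

\subsection{Strict positivity}
For a general process with long memory, a vanishing entropy rate does not force two laws to agree. For example, adding a constant drift to a fractional Brownian motion with $H>1/2$ costs an entropy of order $T^{2-2H}=o(T)$. The next result excludes such sublinear irreversibility for \eqref{sde}.

\begin{theorem}\label{th:pos}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] We have $\ep=0$ if and only if $X$ is reversible.
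\item[(b)] Suppose $H_i\neq1/2$ for all $i$. Then $\ep=0$ if and only if $\eta=0$ and $b(x)=c-Ax$ with $AD=DA$ and $AQ=QA^\top$. In particular $\ep>0$ whenever $b$ is not affine.
\end{enumerate}
\end{theorem}

\subsection{The rough case and the mfOU process}
In the range of exponents used for volatility, $\ep$ can be read from the asymmetry of a cross-covariance function.

\begin{theorem}\label{th:rough}
Let Assumption \ref{ass} hold, with $\eta=0$ and $H_i<1/2$ for all $i$. Then
\[
\ep=\frac2\pi\sum_{i,j}(Q^{-1})_{ij}\,\Gamma(H_{ij}+1)\cos\Big(\frac{\pi H_{ij}}2\Big)\int_0^\infty\frac{\E\big[b_i(X_0)(X^j_t-X^j_{-t})\big]}{t^{1+H_{ij}}}\,dt,
\]
and the integrals converge absolutely. If all exponents equal $H$, this reads
\[
\ep=\frac{2\cot(\pi H)}\pi\int_0^\infty\frac{\E\big[b(X_0)\cdot\Sigma^{-1}(X_t-X_{-t})\big]}{t^{1+2H}}\,dt.
\]
\end{theorem}

The mfOU of \cite{DGP} corresponds to $b_i(x)=-\alpha_ix_i$ with $\alpha_i>0$.

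\begin{corollary}\label{cor:ou}
Consider the mfOU with arbitrary Hurst exponents and $Q$ positive definite. If $\eta\ne0$, then $\ep=\infty$. If $\eta=0$, then
\[
\ep=-\sum_{i<j}Q_{ij}(Q^{-1})_{ij}\frac{(\alpha_i-\alpha_j)^2}{\alpha_i+\alpha_j}.
\]
For $d=2$ and $\eta=0$, in terms of the coherence $C_{12}=Q_{12}^2/(Q_{11}Q_{22})$,
\[
\ep=\frac{C_{12}}{1-C_{12}}\cdot\frac{(\alpha_1-\alpha_2)^2}{\alpha_1+\alpha_2}.
\]
\end{corollary}

\subsection{Comments}

\begin{remark}[The Brownian case]
If $\eta=0$ and all $H_i=1/2$, then $F\equiv\Sigma$ and Theorem \ref{th:main} gives $\ep=\E[(2\,b\cdot\Sigma^{-1}b+\dv b)(X_0)]$. Integration by parts against the stationary density $p$ turns this into the classical formula $2\int v\cdot\Sigma^{-1}v\,p\,dx$, where $v=b-\frac12\Sigma\nabla\log p$.
\end{remark}

\begin{remark}[Energy and contraction]
By Liouville's formula, $-\E[\dv b(X_0)]$ is the rate at which the stochastic flow contracts volume. Under \eqref{F}, our results say that this rate is at most $2\cE$, that the deficit is the entropy production, and that equality characterizes equilibrium.
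\end{remark}

\begin{remark}[The two asymmetries of the mfOU]
They are of different orders. A non-zero $\eta$ reveals the direction of time from an arbitrarily short continuous record. Unequal speeds of mean reversion reveal it at a finite rate, which depends on the Hurst exponents only through $Q$. When $\eta=0$ and no $H_i$ equals $1/2$, Theorem \ref{th:pos} shows that the rate vanishes exactly when $\rho_{ij}(\alpha_i-\alpha_j)=0$ for all $i,j$. If the graph of non-zero correlations is connected, this is the condition $\alpha_1=\dots=\alpha_d$ stated in \cite{DGP}. Since $\ep$ is unchanged by a homeomorphism of the state space, it is the same for volatilities and log-volatilities.
\end{remark}

\section{Summary and outlook}\label{sec:sum}

For non-degenerate additive fractional noise and $C^3$, Lipschitz, dissipative drifts, we have decided when the entropy production is finite, computed its rate, and shown that a zero rate means reversibility. For nonlinear drifts the formula involves the stationary two-time law, which is not explicit but can be estimated from one trajectory by ergodicity.

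We do not treat drifts of superlinear growth or multiplicative noise. In both cases a substitute for the quadratic bound of Lemma \ref{lem:dens} would be needed. The fluctuations and large deviations of the log-likelihood ratio are also left open, as is the loss in the error exponent caused by discrete sampling.

\section{Proofs and technical results}\label{sec:proofs}

Let $\cK$ and $\cH$ be the completions of $C_c^\infty(\R;\R^d)$ under the norms
\[
\|f\|_\cK^2=\frac1{2\pi}\int\hat f^*F\hat f\,d\xi,\qquad \|v\|_\cH^2=\frac1{2\pi}\int\hat v^*F^{-1}\hat v\,d\xi .
\]
They are dual to each other under $\langle f,v\rangle=\int f\cdot v$. As $Q>0$, $\cH$ is the product of the homogeneous Sobolev spaces of orders $s_i$. The Cameron--Martin space of $B$ consists of the primitives $\int v$ of elements $v\in\cH$, and we identify $\int v$ with $v$. For $v\in\cH$, $\delta(v)$ is the element of the first chaos with $\E[\delta(v)B(f)]=\langle f,v\rangle$.

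Let $\cK_T$ be the closure of $C_c^\infty((0,T);\R^d)$ in $\cK$, and $\gamma_T$ the law of $B_{[0,T]}$. The Cameron--Martin norm of $\gamma_T$ is
\begin{equation}\label{norm}
\|v\|_T^2=\inf\{\|\bar v\|^2_\cH:\bar v=v\text{ on }(0,T)\}=\sup_{f\in\cK_T}\big(2\langle f,v\rangle-\|f\|_\cK^2\big).
\end{equation}
For a continuous path $x$ on $[0,T]$ put
\[
w^\pm(x)_t=x_t-x_0\mp\int_0^tb(x_s)\,ds .
\]
Since $b$ is Lipschitz, the maps $x\mapsto(x_0,w^\pm(x))$ are homeomorphisms. Let $M^\pm$ be the $\sigma$-finite measures on paths which they send to $\Leb\otimes\gamma_T$. A direct computation gives
\begin{equation}\label{rev}
w^\pm(Rx)_t=w^\mp(x)_{T-t}-w^\mp(x)_T .
\end{equation}

\subsection{The initial state given the future noise}
Let $\LL=L^2((-\infty,0],e^{\lambda r}dr;\R^d)$. We view the restriction of $B$ to $(-\infty,0]$ as a Gaussian element of $\LL$, and write $m_T(w)\in\LL$ for its conditional mean given $B_{[0,T]}=w$.

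\begin{lemma}\label{lem:dens}
Let $X$ be a stationary solution. Then $\E|X_0|^2<\infty$. For $T\in(0,\infty]$, the conditional law of $X_0$ given $B_{[0,T]}=w$ has a density $p_T(x|w)$, and almost everywhere
\begin{equation}\label{dens}
-C\big(1+|x|^2+\|m_T(w)\|_\LL^2\big)\le\log p_T(x|w)\le C .
\end{equation}
\end{lemma}

\begin{proof}
The path $V=X-B$ satisfies $\dot V=b(V+B)$, so that
\begin{equation}\label{gron}
\tfrac d{dt}|V_t|^2\le C-\lambda|V_t|^2+C|B_t|^2 .
\end{equation}
Since $e^{-\lambda r}|V_{-r}|^2\to0$ in probability as $r\to\infty$, we get $|X_0|^2\le C(1+\|B\|_\LL^2)$. Hence $\E|X_0|^2<\infty$ and, by Gaussian conditioning,
\begin{equation}\label{condmom}
\E\big[|X_0|^2\,\big|\,B_{[0,T]}\big]\le C\big(1+\|m_T(B)\|_\LL^2\big).
\end{equation}

Choose $\tau>0$ with $e^{\tau\|b'\|_\infty}\le3/2$, and a smooth non-decreasing $\varphi$ equal to $-1$ on $(-\infty,-\tau]$ and to $0$ on $[0,\infty)$. Let $G$ be the Gram matrix in $\cH$ of the functions $\dot\varphi\, e_i$, and set $\theta=G^{-1}(\delta(\dot\varphi\,e_i))_{i\le d}$. Then $\theta$ is a non-degenerate Gaussian vector, and $B'=B-\varphi\theta$ is uncorrelated with $\theta$, hence independent of it. Outside $[-\tau,0]$ the increments of $B'$ are those of $B$. In particular $\cF_{-\tau}\subset\sigma(B')$, and Definition \ref{def:stat} implies that $\theta$ is independent of $(X_{-\tau},B')$.

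Fix $(X_{-\tau},B')$ and solve the equation on $[-\tau,0]$. This gives $X_0=\Psi(\theta)$, with $\Psi'=\int_{-\tau}^0J_{0,s}\dot\varphi(s)ds$, where $J_{0,s}$ is the Jacobian of the flow from time $s$ to time $0$. By the choice of $\tau$, $\|\Psi'-\mathrm{Id}\|\le1/2$. So $\Psi$ is a diffeomorphism, its Jacobian determinant lies in $[2^{-d},2^d]$, and $|\Psi^{-1}(x)-\theta|\le2|x-X_0|$. The conditional density of $X_0$ given $(X_{-\tau},B')$ at the point $x$ therefore lies between
\[
\exp\big(-C(1+|x|^2+|X_0|^2+|\theta|^2)\big)\qquad\text{and}\qquad C .
\]
Now take the conditional expectation given $B_{[0,T]}$, which is a function of $B'$. Jensen's inequality and \eqref{condmom} give \eqref{dens}.
\end{proof}

It follows that
\begin{equation}\label{PM}
dP_T=p_T\big(x_0\,|\,w^+(x)\big)\,dM^+ ,
\end{equation}
with a positive density. Since $\gamma_T$ has full support, so does $P_T$.

\begin{proof}[Proof of Proposition \ref{prop:stat}]
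Start the equation from $0$ at a time chosen uniformly in $[-n,0]$, independently of $B$, and let $\nu_n$ be the resulting law of $(X_0,B)$. By \eqref{gron} these laws are tight. The time-$t$ map $(X_0,B)\mapsto(X_t,B_{t+\cdot}-B_t)$ is continuous and moves $\nu_n$ by $O(t/n)$ in total variation, so every limit point is invariant. Non-anticipation means that $\E[\phi(X_0)(G-\E[G|\cF_0])]=0$ for bounded continuous $\phi$ and bounded measurable $G=G(B)$. This passes to the limit because the law of $B$ is fixed. Thus a stationary solution exists.

By Lemma \ref{lem:dens} with $T=\infty$, any two stationary solutions have equivalent laws on $[0,\infty)$. Let $A$ be a shift-invariant event for $X$ with $\PP(A)>0$. Up to null sets, $A$ belongs both to $\sigma(X_s:s\ge0)$ and to $\sigma(X_s:s\le0)=\sigma(X_0)\vee\cF_0$. The increments of $B$ have a spectral density and are therefore ergodic, so $\PP(A|B)=\PP(A)$. Moreover $\E[\phi(X_0)\one_A|B]$ is $\cF_0$-measurable. Hence $X$ is again a stationary solution under $\PP(\cdot|A)$, and equivalence on $[0,\infty)$ forces $\PP(A)=1$. So every stationary solution is ergodic. By the ergodic theorem, two ergodic laws that are equivalent on $[0,\infty)$ coincide.
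\end{proof}

\subsection{The likelihood ratio}
In this subsection and the next we assume \eqref{F}. Put $N_i=\{j:H_j>s_i\}$, so that $b_i$ depends only on the coordinates in $N_i$. Let $r_i=\max(s_i,0)$, and choose $\beta_j\in(0,H_j)$ with $\beta_j>r_i$ whenever $j\in N_i$. For a compact interval $I=[t_0,t_1]$, let $\Omega_I$ be the closure in $\prod_jC^{\beta_j}(I)$ of the smooth paths vanishing at $t_0$. We write $W^s(I)$ for the $L^2$-Sobolev spaces.

\begin{lemma}\label{lem:gir}
Let $\gamma$ be a centered Gaussian measure on $\Omega_I$ whose Cameron--Martin space consists of the primitives of $\prod_iW^{s_i}(I)$, with an equivalent norm $\|\cdot\|$. Fix $x\in\R^d$ and $m\in\Omega_I$, and let $X(w)$ solve $X=x+\int_{t_0}^\cdot b(X)+m+w$. Let $g\in C^3(I\times\R^d;\R^d)$ satisfy $\partial_jg_i=0$ for $j\notin N_i$, and put $u(w)_t=g(t,X_t(w))$. If $w\mapsto w+\int u(w)$ is a bijection of $\Omega_I$, then for all measurable $\phi\ge0$
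\[
\int\phi\big(w+\textstyle\int u\big)\displaystyle\exp\big(-\delta(u)-\tfrac12\|u\|^2\big)\,d\gamma=\int\phi\,d\gamma,
\]
where $\delta$ is the Skorokhod integral for $\gamma$.
\end{lemma}

\begin{proof}
We check the hypotheses of Theorem \ref{th:RK}. The map $w\mapsto X(w)-m-w$ is continuously differentiable from $\Omega_I$ to $C^1(I)$. Let $a_i=\min_{j\in N_i}\beta_j>r_i$. As $g\in C^3$, the map $w\mapsto u_i(w)$ is continuously differentiable into $C^{a_i}(I)\subset W^{r_i}(I)\subset W^{s_i}(I)$. Its derivative in the Cameron--Martin direction $v$ is
\[
(\nabla u\,v)_i=\sum_{j\in N_i}\partial_jg_i(\cdot,X)\,y_j,\qquad\text{where}\quad y(t)=\int_{t_0}^tv+\int_{t_0}^tb'(X_s)y(s)\,ds.
\]
The map $v\mapsto y_j$ is bounded into $W^{\min(s_j+1,1)}(I)$. For $j\in N_i$ we have $\min(s_j+1,1)-r_i>1/2$, so the embedding of this space into $W^{r_i}(I)$ is Hilbert--Schmidt. Multiplication by $\partial_jg_i(\cdot,X)\in C^{a_i}(I)$ is bounded on $W^{r_i}(I)$. Both bounded operators depend continuously on $w$ in operator norm. Hence $\nabla u$ is Hilbert--Schmidt and is continuous in that norm.

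Suppose $\nabla u\,v=zv$ with $z\in\mathbb C\setminus\{0\}$. Then $v=z^{-1}\partial_xg\,y$ is continuous, and $\dot y=(b'+z^{-1}\partial_xg)y$ with $y(t_0)=0$. So $y=0$ and $v=0$. Thus $\nabla u$ has no non-zero eigenvalue, $\mathrm{Id}+\nabla u$ is invertible, and $\det_2(\mathrm{Id}+\nabla u)=1$.
\end{proof}

The exponential in the lemma is the Radon--Nikodym derivative of a measure that depends measurably on $(x,m)$. We always take a jointly measurable version.

We apply the lemma to $\gamma_T$, with $m=0$ and $g=cb$, $c\in\R$. The transformation sends $w^+(x)$ to $x-x_0-(1-c)\int b(x)$, so it is bijective. Let $\delta_T(x)$ be the Skorokhod integral of $b(x)$ with respect to $w^+(x)$, computed with $x_0$ frozen. For each $x_0$ we obtain
\begin{equation}\label{mart}
\int\exp\big(-c\,\delta_T-\tfrac{c^2}2\|b(x)\|_T^2\big)\,d\gamma_T=1,\qquad c\in\R .
\end{equation}

\begin{lemma}\label{lem:lr}
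The laws $P_T$ and $\check P_T$ are equivalent, and
\begin{equation}\label{lr}
\log\frac{dP_T}{d\check P_T}(x)=2\|b(x)\|_T^2+\int_0^T\dv b(x_t)\,dt+2\delta_T(x)+\log\frac{p_T(x_0\,|\,w^+(x))}{p_T(x_T\,|\,w^+(Rx))}.
\end{equation}
\end{lemma}

\begin{proof}
Since $w^-=w^++2\int b(x)$, the case $c=2$ of the preceding application gives
\[
dM^-=\exp\big(-2\delta_T-2\|b(x)\|_T^2\big)\,dM^+ .
\]
Let $\check M^+$ be the image of $M^+$ under $R$. As $\eta=0$, the map $w\mapsto w_{T-\cdot}-w_T$ preserves $\gamma_T$. By \eqref{rev}, the image of $\check M^+$ under $x\mapsto(x_T,w^-(x))$ is therefore $\Leb\otimes\gamma_T$. For fixed $w^-$, the map $x_0\mapsto x_T$ is the flow of $dx=-b(x)dt+dw^-$. It is a diffeomorphism with Jacobian determinant $\exp(-\int_0^T\dv b(x_t)dt)$. Hence
\[
d\check M^+=\exp\Big(-\int_0^T\dv b(x_t)\,dt\Big)\,dM^- .
\]
Finally, \eqref{PM} gives $d\check P_T=p_T(x_T|w^+(Rx))\,d\check M^+$. Combining these three identities with \eqref{PM} proves the claim.
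\end{proof}

\subsection{Long-time asymptotics}

\begin{lemma}\label{lem:en}
We have $\mu(\{0\})=0$ and $\int|\xi|^{2s_i}\mu_{ii}(d\xi)<\infty$ for all $i$, so that $\cE<\infty$. Moreover $\E\|Z\|_T^2\le CT$ for $T\ge1$, and $T^{-1}\|Z\|_T^2\to\cE$ in $L^1$.
\end{lemma}

\begin{proof}
The equation gives $\int_0^tZ^i_sds=X^i_t-X^i_0-B^i_t$, whose second moment is at most $Ct^{2H_i}$ for $t\ge1$. Hence $\mu_{ii}([-\varepsilon,\varepsilon])\le C\varepsilon^{1-2s_i}$ for $\varepsilon\le1$. Next, let $\kappa_i=\min_{j\in N_i}H_j>s_i$. Then $\E|Z^i_t-Z^i_0|^2\le Ct^{2\kappa_i}$ for $0\le t\le1$, and so $\mu_{ii}(\{|\xi|>K\})\le CK^{-2\kappa_i}$ for $K\ge1$. Summing over dyadic shells proves the first assertion.

Let $k_T(\xi)=|\hat\one_{[0,T]}(\xi)|^2/(2\pi T)$ be the Fej\'er kernel. By \eqref{norm},
\begin{equation}\label{fejer}
\frac1T\E\|Z\|_T^2\le\frac1T\E\|\one_{[0,T]}Z\|_\cH^2=\int\tr\big((k_T*F^{-1})\,d\mu\big).
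\end{equation}
For $|a|<1$ and $T\ge1$, the bound $k_T(\xi)\le CT/(1+T^2\xi^2)$ gives $(k_T*|\cdot|^a)(\xi)\le C(1+|\xi|^a)$, and $(k_T*|\cdot|^a)(\xi)\to|\xi|^a$ for $\xi\ne0$. Hence $0\le k_T*F^{-1}\le C\diag(1+|\xi|^{2s_i})$. By dominated convergence, the right side of \eqref{fejer} is bounded and tends to $\cE$.

For the lower bound, take even functions $\phi,\psi\in C_c^\infty(\R\setminus\{0\})$ with values in $[0,1]$ and $\psi=1$ on the support of $\phi$. Let $Z^\phi$ be obtained from $Z$ by the filter with transfer function $\phi F^{-1}$. It has smooth paths, so \eqref{norm} gives
\[
\|Z\|_T^2\ge2\int_0^TZ^\phi_t\cdot Z_t\,dt-\|\one_{[0,T]}Z^\phi\|_\cK^2 .
\]
By the ergodic theorem, the integral divided by $T$ tends in $L^1$ to $\int\phi\tr(F^{-1}d\mu)$. In the last norm, split $F=\psi F+(1-\psi)F$. The part with $(1-\psi)F$ is non-negative, and its mean is $o(T)$ by the computation in \eqref{fejer}. The part with $\psi F$ equals $\iint_{[0,T]^2}Z^\phi_s\cdot k(s-t)Z^\phi_t\,ds\,dt$, where $k$ is the Schwartz kernel with $\hat k=\psi F$. It differs from $\int_0^TZ^\phi\cdot(k*Z^\phi)\,dt$ by $O(1)$ in $L^1$. After division by $T$ it therefore tends in $L^1$ to $\int\phi^2\tr(F^{-1}d\mu)$.

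Thus $T^{-1}\|Z\|_T^2$ dominates a quantity that converges in $L^1$ to $\int(2\phi-\phi^2)\tr(F^{-1}d\mu)$. Letting $\phi\uparrow1$, we get $\E(T^{-1}\|Z\|_T^2-\cE)^-\to0$. Together with the upper bound on the mean, this gives convergence in $L^1$.
\end{proof}

The noise reconstructed from the reversed process $\check X_t=X_{-t}$ is
\begin{equation}\label{Btilde}
\tilde B_t:=\check X_t-\check X_0-\int_0^tb(\check X_s)ds=B_{-t}-2\int_0^t\check Z_s\,ds=2(X_{-t}-X_0)-B_{-t},
\end{equation}
where $\check Z_s=Z_{-s}$. The next lemma controls the boundary term.

\begin{lemma}\label{lem:bd}
The quantity $\E\|m_T(\tilde B)\|_\LL^2$ is finite for $T\ge1$ and is $o(T)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lr} the law of $\tilde B_{[0,T]}$ is equivalent to $\gamma_T$, so we may use any version of $m_T$. Take an orthonormal basis $(f_k)$ of $\cK_T$ made of test functions, put $a_k=\E[B(f_k)\,B|_{(-\infty,0]}]\in\LL$, and set
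\[
m_T(w)=\sum_ka_k\,w(f_k),\qquad w(f)=-\int\dot f\cdot w\,dt .
\]
This map is linear on the set where the series converges. Since $\sum_k\|a_k\|_\LL^2\le\E\|B\|_\LL^2$, that set has full measure and contains the Cameron--Martin space. By \eqref{Btilde},
\[
m_T(\tilde B)=m_T(B_{-\cdot})-2\,m_T\big(\textstyle\int\check Z\big).
\]
The first term has second moment at most $\E\|B\|_\LL^2$.

Let $\Pi_T$ be the orthogonal projection of $\cK$ onto $\cK_T$. The $i$-th component of $m_T(\int\check Z)$ at time $r\le0$ is $\langle\Pi_Tf,\check Z\rangle$, where $f=-\one_{[r,0]}e_i$. The norm $\|\cdot\|_T$ is invariant under reflection of $[0,T]$, so Lemma \ref{lem:en} gives
\begin{equation}\label{dom}
\E\langle f',\check Z\rangle^2\le CT\|f'\|_\cK^2\qquad\text{for all }f'\in\cK_T .
\end{equation}
As $T\to\infty$, $\Pi_Tf$ converges in $\cK$ to an element of the closure of $C_c^\infty((0,\infty);\R^d)$. Given $\varepsilon>0$, there is thus a fixed test function $f_\varepsilon$ on $(0,\infty)$ with $\|\Pi_Tf-f_\varepsilon\|_\cK\le\varepsilon$ for all large $T$. Then
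\[
\E\langle\Pi_Tf,\check Z\rangle^2\le2\E\langle f_\varepsilon,\check Z\rangle^2+C\varepsilon^2T .
\]
So $T^{-1}\E\langle\Pi_Tf,\check Z\rangle^2\to0$ for each $r$ and $i$. By \eqref{dom} this quantity is at most $C|r|^{2H_i}$. Dominated convergence with respect to $e^{\lambda r}dr$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Evaluate \eqref{lr} at $X$ and divide by $T$. The first two terms converge in $L^1$ to $2\cE$ and $\E[\dv b(X_0)]$, by Lemma \ref{lem:en} and the ergodic theorem.

For the third term, let $\mathsf n$ be the standard Gaussian law on $\R^d$. The upper bound in \eqref{dens} and $\E|X_0|^2<\infty$ give $\Ent(\Law(X_0,B_{[0,T]})\,|\,\mathsf n\otimes\gamma_T)\le C$. Apply \eqref{mart} with $\pm c$ and then the entropy inequality \eqref{entineq}. For $c>0$ we get
\[
c\,\E|\delta_T(X)|\le\tfrac{c^2}2\,\E\|Z\|_T^2+\log2+C .
\]
The choice $c=T^{-1/2}$ yields $\E|\delta_T(X)|\le C\sqrt T$.

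For the last term, \eqref{dens} gives $\E|\log p_T(X_0|B_{[0,T]})|\le C$. By stationarity, the pair $(X_T,w^+(RX))$ has the law of $(X_0,\tilde B_{[0,T]})$. This law is equivalent to $\Leb\otimes\gamma_T$, so \eqref{dens} applies to it too. By Lemma \ref{lem:bd},
\[
\E\big|\log p_T(X_T\,|\,w^+(RX))\big|\le C\big(1+\E\|m_T(\tilde B)\|_\LL^2\big)=o(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stein}]
Let $A_T$ be the set where $|\log(dP_T/d\check P_T)-T\ep|\le\varepsilon T$. Then $P_T(A_T)\to1$ and $\check P_T(A_T)\le e^{-T(\ep-\varepsilon)}$. Conversely, if $P_T(A)\ge a$, then $\check P_T(A)\ge e^{-T(\ep+\varepsilon)}\big(a-P_T(A_T^c)\big)$.
\end{proof}

\subsection{Infinite entropy}

\begin{proof}[Proof of Theorem \ref{th:fin}]
Under \eqref{F}, equivalence is Lemma \ref{lem:lr}. We have shown that every term in \eqref{lr} is integrable for $T\ge1$, and the entropy is non-decreasing in $T$. This proves the first assertion. From now on $T$ is fixed.

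Suppose $\eta_{ij}\ne0$. Let $\Delta=T/n$ and $\Delta_kx=x_{k\Delta}-x_{(k-1)\Delta}$. As in \cite{BYZ}, consider
\[
U_n(x)=\frac1{n\Delta^{H_{ij}}}\sum_{k=1}^{n-1}\big(\Delta_{k+1}x^i\,\Delta_kx^j-\Delta_kx^i\,\Delta_{k+1}x^j\big).
\]
By self-similarity and the ergodic theorem, $U_n(B)\to\E[B^i_2B^j_1-B^i_1B^j_2]\ne0$ in probability. The drift changes each increment by $O(\Delta)$, and $H_i,H_j<1$, so $U_n(X)$ has the same limit. Since $U_n(Rx)=-U_n(x)$, the laws $P_T$ and $\check P_T$ are singular.

Now suppose that $\eta=0$ and that the second part of \eqref{F} fails for the component $i$. Let $\kappa=\min\{H_j:\partial_jb_i\not\equiv0\}$ and $J=\{j:H_j=\kappa\}$. Then $\kappa\le H_i-\frac12<\frac12$. For $\Delta=T/(n+1)$ and $0\le k<n$ define
\begin{gather*}
\zeta_k(w)=\Delta^{-H_i}\big(w^i_{(k+2)\Delta}-2w^i_{(k+1)\Delta}+w^i_{k\Delta}\big),\\
\chi_k(w)=\Delta^{-1-\kappa}\int_{k\Delta}^{(k+1)\Delta}\big(w^j_{t+\Delta}-w^j_t\big)_{j\in J}\,dt\in\R^J,\\
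G_n(w)=\frac1{n\Delta^{1+\kappa-H_i}}\sum_{k=0}^{n-1}\Big(\zeta_k(w)\chi_k(w)-\E[\zeta_0(B)\chi_0(B)]\Big).
\end{gather*}
For $w=B$, the sequence $(\zeta_k,\chi_k)$ is stationary and Gaussian, and its covariance function does not depend on $n$. By \eqref{cov}, the two autocovariances and the cross-covariance at lag $k$ are $O(|k|^{2H_i-4})$, $O(|k|^{2\kappa-2})$ and $O(|k|^{H_i+\kappa-3})$. They are summable. Since $n\Delta^{1+\kappa-H_i}\ge c\sqrt n$ for some $c>0$, Wick's formula shows that $G_n(B)$ is bounded in $L^2$.

For a test function $f$, the map $t\mapsto\E[B_tB(f)]$ is smooth. Hence $\E[\zeta_kB(f)]=O(\Delta^{2-H_i})$ and $\E[\chi_kB(f)]=O(\Delta^{1-\kappa})$, and so $\E[G_n(B)B(f)B(f')]=O(\Delta^{2-2\kappa})$ for test functions $f,f'$. As $G_n(B)$ lies in the second chaos, it tends to $0$ weakly in $L^2$.

We compare this with $w=w^-(X)=B+2\int Z$. The function $b_i$ depends only on coordinates with $H_j\ge\kappa$. Taylor's formula and the H\"older continuity of the paths give, for some $\varepsilon>0$, almost surely and uniformly in $k$,
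\begin{align*}
\zeta_k(w)&=\zeta_k(B)+2\Delta^{1+\kappa-H_i}\big(\partial_Jb_i(X_{k\Delta})\cdot\chi_k(B)+O(\Delta^\varepsilon)\big),\\
\chi_k(w)&=\chi_k(B)+O(\Delta^{1-\kappa}),
\end{align*}
where $\partial_Jb_i=(\partial_jb_i)_{j\in J}$. Note that $\Delta^{1-\kappa}=o(\Delta^{1+\kappa-H_i})$, because $H_i>2\kappa$. Therefore
\[
G_n(w)-G_n(B)=\frac2n\sum_{k}\chi_k(B)\chi_k(B)^\top\partial_Jb_i(X_{k\Delta})+o_\PP(1).
\]
Approximate the continuous path $\partial_Jb_i(X)$ by step functions and use the ergodic theorem. We find that the difference converges in probability to
\[
\Xi=\frac2T\,\E[\chi_0(B)\chi_0(B)^\top]\int_0^T\partial_Jb_i(X_t)\,dt .
\]
The matrix is invertible and $P_T$ has full support, so $\PP(\Xi\ne0)>0$.

Pass to a subsequence along which this convergence is almost sure. By the Banach--Saks theorem there is a further subsequence whose Ces\`aro means $\bar G_N$ satisfy $\bar G_N(B)\to0$ in $L^2$. Then $\bar G_N\circ w^-\to\Xi$ in $P_T$-probability. Under $\check P_T$, the path $w^-$ has law $\gamma_T$ by \eqref{rev}, so $\bar G_N\circ w^-\to0$ in $\check P_T$-probability. This excludes $P_T\ll\check P_T$.
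\end{proof}

\subsection{Vanishing entropy production}

\begin{proof}[Proof of Theorem \ref{th:pos}(a)]
Reversibility clearly implies $\ep=0$. Conversely let $\ep=0$, so that \eqref{F} holds. By Proposition \ref{prop:stat} it suffices to show that $\check X$ is a stationary solution. Since $R$ is an involution, $\Ent(\check P_T|P_T)=\Ent(P_T|\check P_T)$. By \eqref{PM} and the upper bound in \eqref{dens},
\[
\Ent\big(\Law(X_0,\tilde B_{[0,T]})\,\big|\,\mathsf n\otimes\gamma_T\big)\le\Ent(\check P_T|P_T)+C=o(T).
\]
The chain rule for relative entropy then gives
\begin{equation}\label{two}
\Ent\big(\Law(\tilde B_{[0,T]})\,\big|\,\gamma_T\big)=o(T),\qquad \Inf\big(X_0;\tilde B_{[0,T]}\big)=o(T).
\end{equation}

\emph{Step 1: $\tilde B$ has the law of $B$.} Let $f\in C_c^\infty((0,L);\R^d)$ have integral zero, let $f_t=f(\cdot-t)$, and let $\phi$ be bounded and $1$-Lipschitz. Put $G(w)=\int_0^{T-L}\phi(w(f_t))\,dt$. Since $\hat f(0)=0$, the function $\hat f^*F\hat f$ is bounded. Plancherel's identity then gives $\int_\R\langle f_t,v\rangle^2dt\le C\|v\|_\cH^2$. Hence $|G(w+\int v)-G(w)|\le C\sqrt T\|v\|_T$. By stationarity, \eqref{conc} and \eqref{two},
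\[
(T-L)\,\big|\E\phi(\tilde B(f))-\E\phi(B(f))\big|=|\E G(\tilde B)-\E G(B)|=o(T).
\]
So $\tilde B(f)$ and $B(f)$ have the same law. By translation, this holds for every test function with integral zero. For a general test function $f$, apply it to $f-K^{-1}f(\cdot/K)$ and let $K\to\infty$. The correction tends to zero in $L^2$, because $\E|B_t|^2+\E|\tilde B_t|^2=o(t^2)$ by \eqref{Btilde}. Thus $\tilde B$ and $B$ have the same characteristic functional.

\emph{Step 2: $\check X$ does not anticipate $\tilde B$.} Fix $L>0$. Given $\tilde B_{[0,kL]}$, the variables $\check X_0$ and $\check X_{kL}$ determine each other. The chain rule and stationarity give
\[
\Inf\big(X_0;\tilde B_{[0,nL]}\big)=\sum_{k=0}^{n-1}\Inf\big(X_0;\tilde B_{[0,L]}\,\big|\,\tilde B_{[-kL,0]}\big).
\]
By \eqref{two} the summands tend to zero along a subsequence. Along it, Pinsker's inequality shows that for bounded $\phi$
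\[
\E\big[\phi(X_0)\,|\,\tilde B_{[-kL,L]}\big]-\E\big[\phi(X_0)\,|\,\tilde B_{[-kL,0]}\big]\to0\quad\text{in }L^1 .
\]
By martingale convergence, $\E[\phi(X_0)|\tilde B_{(-\infty,L]}]=\E[\phi(X_0)|\tilde B_{(-\infty,0]}]$. Letting $L\to\infty$ gives the conditional independence at time $0$, and stationarity gives it at all times.
\end{proof}

When $\eta=0$, the inverse Fourier transform of $F^{-1}$ coincides away from the origin with the even matrix function
\begin{equation}\label{S}
S_{ij}(t)=\frac1\pi(Q^{-1})_{ij}\,\Gamma(H_{ij})\cos\Big(\frac{\pi H_{ij}}2\Big)|t|^{-H_{ij}} .
\end{equation}
So $\langle u,v\rangle_\cH=\iint u_s\cdot S(s-t)v_t\,ds\,dt$ for continuous $u,v\in\cH$ with disjoint compact supports.

\begin{proof}[Proof of Theorem \ref{th:pos}(b)]
Let $\ep=0$. Then \eqref{F} holds and $X$ is reversible by (a). We first show that $b$ is affine.

Let $I=[-L,L]$ and let $\mathcal O$ be generated by the increments of $B$ over intervals outside $I$. On $I$ write $B-B_{-L}=m+U$, where $m$ is the conditional mean given $\mathcal O$. Both $m$ and $U$ have paths in $\Omega_I$, since their increments have smaller variances than those of $B$. The Gaussian process $U$ is independent of $(X_{-L},\mathcal O)$. Its Cameron--Martin space consists of the elements of $\cH$ supported in $I$, with the norm of $\cH$.

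For $h\in C_c^\infty((-L,L);\R^d)$ put
\[
d_h(x)=b(x+h)-b(x),\qquad u_h(x)=\dot h-d_h(x).
\]
With $(X_{-L},\mathcal O)$ fixed, replacing $U$ by $U+\int u_h(X)$ replaces the whole path $X$ by $X+h$. This transformation is bijective, so Lemma \ref{lem:gir} applies conditionally and gives
\[
\Lambda_h(X):=\frac{d\Law(X-h)}{d\Law(X)}(X)=\exp\big(-\delta(u_h)-\tfrac12\|u_h\|_\cH^2\big).
\]
If $h$ and $k$ are supported in disjoint compact intervals, then $u_{h+k}=u_h+u_k$. By linearity of $\delta$,
\[
\log\Lambda_h+\log\Lambda_k-\log\Lambda_{h+k}=\langle u_h,u_k\rangle_\cH .
\]
Reversibility implies $\Lambda_h(X)=\Lambda_{\check h}(\check X)$ almost surely, where $\check h_t=h_{-t}$. The function $u_{\check h}(\check X)$ is the reflection of $-\dot h-d_h(X)$, and reflection is an isometry of $\cH$. Therefore $\langle\dot h-d_h,\dot k-d_k\rangle_\cH=\langle\dot h+d_h,\dot k+d_k\rangle_\cH$, that is,
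\[
\iint\big(\dot h_s\cdot S(s-t)\,d_k(X)_t+d_h(X)_s\cdot S(s-t)\,\dot k_t\big)\,ds\,dt=0\qquad\text{a.s.}
\]
By continuity and full support, this holds with $X$ replaced by any continuous path. Take a path equal to $y$ on the support of $h$ and to $z$ on that of $k$. Replace $(h,k)$ by $(\varepsilon h,\varepsilon k)$, divide by $\varepsilon^2$, let $\varepsilon\to0$ and integrate by parts. As $h$, $k$ and $L$ are arbitrary,
\[
\dot S(t)\,b'(z)=b'(y)^\top\dot S(t)\qquad\text{for all }t>0,\ y,z\in\R^d .
\]
So every column $v$ of $b'(z)-b'(0)$ satisfies $\dot S(t)v=0$ for all $t>0$. In row $i$ of this identity, the coefficient of $t^{-1-2H_i}$ must vanish. Since $\cos(\pi H_i)\ne0$, this gives $\sum_{j:H_j=H_i}(Q^{-1})_{ij}v_j=0$ for each $i$. The diagonal blocks of $Q^{-1}$ are positive definite, so $v=0$. Thus $b$ is affine.

It remains to decide when $X$ is reversible for $\eta=0$ and $b(x)=c-Ax$. By dissipativity the eigenvalues of $A$ have positive real parts, and $X$ is Gaussian with spectral density proportional to $(A+\ii\xi)^{-1}F(\xi)(A^\top-\ii\xi)^{-1}$. It is reversible if and only if this matrix is real for all $\xi\ne0$. Taking inverses, this means $AF(\xi)=F(\xi)A^\top$. Equivalently, $A_\xi=\xi^DA\xi^{-D}$ satisfies $A_\xi Q=QA_\xi^\top$ for all $\xi>0$. In that case the matrices $A_\xi$ are self-adjoint for a fixed inner product and have a fixed spectrum, so they are bounded in $\xi$. Their entries are $A_{ij}\xi^{H_i-H_j}$, whence $AD=DA$ and $AQ=QA^\top$. Conversely, these two relations imply $A_\xi Q=QA_\xi^\top$.
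\end{proof}

\subsection{The explicit formulas}

\begin{proof}[Proof of Theorem \ref{th:rough}]
Let $v\in\cH$ be supported in $[-1,\infty)$, and let $V$ be its primitive vanishing on $(-\infty,-1]$. As in the proof of Lemma \ref{lem:dens}, $\delta(v)$ is independent of the pair formed by $X_{-1}$ and $B-\E[B|\delta(v)]$. One-dimensional Gaussian integration by parts gives $\E[Z_0\,\delta(v)]=\E[b'(X_0)y_0]$, where $y_t=V_t+\int_{-1}^tb'(X_s)y_sds$. By Gronwall's inequality,
\begin{equation}\label{ibp}
\big|\E[Z_0\,\delta(v)]-\E[b'(X_0)]V_0\big|\le C\int_{-1}^0|V_s|\,ds .
\end{equation}

Set $a_{ij}(t)=\E[Z^i_0(X^j_t-X^j_{-t})]$ and $\ell_{ij}(t)=\E[Z^i_0\int_{-t}^tZ^j_sds]$, so that
\[
a_{ij}(t)-\ell_{ij}(t)=\E[Z^i_0(B^j_t-B^j_{-t})].
\]
The function $a_{ij}$ is bounded, and $|\ell_{ij}(t)|\le C\min(t,t^{H_j})$. We claim that $a_{ij}(t)=O(t)$ as $t\downarrow0$. By \eqref{cov}, $B^j_t-B^j_{-t}=\delta(\dot K)$, where
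\[
K^l_s=\tfrac12\Sigma_{jl}\big(|s+t|^{H_{jl}}-|s-t|^{H_{jl}}\big).
\]
Let $\psi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$, and let $t<1/4$. The derivative of $(1-\psi)K$ is bounded by $Ct|s|^{2\max_lH_l-2}\one_{s\le-1/2}$. It is therefore $O(t)$ in $L^1\cap L^2$, which embeds in $\cH$ because all $s_i\in(-1/2,0)$. By the Cauchy--Schwarz inequality it contributes $O(t)$. The remaining part $V=\psi K$ has $V_0=0$ and $\int_{-1}^0|V|\le Ct$, so it contributes $O(t)$ by \eqref{ibp}. This proves the claim, and with it absolute convergence.

As $H_{ij}<1$, the function $S$ in \eqref{S} is locally integrable and is the inverse Fourier transform of $F^{-1}$. Let $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$, with $\varphi$ an even smooth probability density supported in $[-1,1]$, and let $S^\varepsilon=S*\varphi_\varepsilon$. Then $\dot S^\varepsilon$ is odd, and $|\dot S^\varepsilon_{ij}(t)|\le C|t|^{-1-H_{ij}}$ uniformly in $\varepsilon$. We have
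\[
\delta(\varphi_\varepsilon e_i)=B(S^\varepsilon e_i)=-\sum_j\int_0^\infty\dot S^\varepsilon_{ij}(t)\,(B^j_t-B^j_{-t})\,dt .
\]
Indeed, the integral converges in $L^2$, and all three variables have the same covariance with $\delta(v)$ for every test function $v$. Multiply by $Z^i_0$, take expectations, sum over $i$ and let $\varepsilon\to0$. On the left use \eqref{ibp}, with $V_0=e_i/2$. On the right use dominated convergence. This gives
\begin{equation}\label{half}
\tfrac12\E[\dv b(X_0)]=-\sum_{i,j}\int_0^\infty\dot S_{ij}(t)\big(a_{ij}(t)-\ell_{ij}(t)\big)\,dt .
\end{equation}
Finally,
\[
\ell_{ij}(t)=\int\frac{2\sin(\xi t)}\xi\,\mu_{ji}(d\xi),\qquad
-\int_0^\infty\dot S_{ij}(t)\frac{2\sin(\xi t)}\xi\,dt=(F(\xi)^{-1})_{ij}.
\]
With absolute values inside, the last integral is at most $C|\xi|^{s_i+s_j}$. This is $|\mu_{ji}|$-integrable by Lemma \ref{lem:en} and the Cauchy--Schwarz inequality. By Fubini's theorem, $-\sum_{i,j}\int_0^\infty\dot S_{ij}\ell_{ij}\,dt=\cE$. Then \eqref{half} and Theorem \ref{th:main} give $\ep=-2\sum_{i,j}\int_0^\infty\dot S_{ij}a_{ij}\,dt$, which is the stated formula. For equal exponents, use $Q=\Gamma(2H+1)\sin(\pi H)\Sigma$.
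\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ou}]
The drift is diagonal, so \eqref{F} reduces to $\eta=0$. In that case
\[
\mu_{ij}(d\xi)=\frac{\alpha_i\alpha_jF_{ij}(\xi)}{(\alpha_i+\ii\xi)(\alpha_j-\ii\xi)}\frac{d\xi}{2\pi}.
\]
The product $F_{ij}(F^{-1})_{ji}=Q_{ij}(Q^{-1})_{ij}=:c_{ij}$ does not depend on $\xi$. Hence $\cE=\sum_{i,j}c_{ij}\alpha_i\alpha_j/(\alpha_i+\alpha_j)$. The matrix $(c_{ij})$ is symmetric with row sums equal to $1$, so $\dv b=-\sum_{i,j}c_{ij}(\alpha_i+\alpha_j)/2$. Theorem \ref{th:main} now gives the first formula. For $d=2$ we have $c_{12}=-C_{12}/(1-C_{12})$.
\end{proof}

\appendix

\section{Sobolev spaces and Gaussian measures}

We use the following facts about Sobolev spaces on a compact interval $I$, see \cite{Tri}. Let $|s|<1/2$. Test functions supported in the interior of $I$ are dense in $W^s(I)$. With equivalent norms, $W^s(I)$ is both the space of restrictions to $I$ of the homogeneous space of order $s$ on $\R$, and the subspace of that space formed by the elements supported in $I$. Integration maps $W^s(I)$ boundedly into $W^{s+1}(I)\subset C(I)$. Further, the embedding $W^{r'}(I)\subset W^r(I)$ is Hilbert--Schmidt if $r'-r>1/2$. If $0\le r<a<1$, then $C^a(I)$ embeds in $W^r(I)$ and acts boundedly on it by multiplication.

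Let $(\Omega,\mathfrak H,\gamma)$ be an abstract Wiener space.

\begin{theorem}[Ramer--Kusuoka \cite{Ram,Kus}, see {\cite[Section 4.1]{Nua}}]\label{th:RK}
Let $u:\Omega\to\mathfrak H$ be measurable. Suppose that for each $w$ the map $v\mapsto u(w+v)$ is Fr\'echet differentiable on $\mathfrak H$, with a derivative $\nabla u(w+v)$ that is Hilbert--Schmidt and continuous in $v$ for the Hilbert--Schmidt norm. Then $u$ is locally in the domain of the Skorokhod integral $\delta$. If moreover $w\mapsto w+u(w)$ is bijective and $\mathrm{Id}+\nabla u$ is invertible, then for measurable $\phi\ge0$
\[
\int\phi(w+u(w))\,\big|{\det}_2(\mathrm{Id}+\nabla u)\big|\,e^{-\delta(u)-\frac12\|u\|^2}\,d\gamma=\int\phi\,d\gamma .
\]
Here $\det_2(\mathrm{Id}+K)=\prod_k(1+z_k)e^{-z_k}$, the product being over the eigenvalues of $K$.
\end{theorem}

For probability measures $\nu,\nu'$ and a function $G$ with $G^-\in L^1(\nu)$, the entropy inequality reads
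\begin{equation}\label{entineq}
\int G\,d\nu\le\Ent(\nu|\nu')+\log\int e^G\,d\nu' .
\end{equation}
If $G$ is bounded and measurable and $|G(w+v)-G(w)|\le c\|v\|$ for all $v\in\mathfrak H$, then Gaussian concentration \cite{Bog} gives $\log\int e^{t(G-\int Gd\gamma)}d\gamma\le c^2t^2/2$ for all real $t$. Together with \eqref{entineq}, this yields
\begin{equation}\label{conc}
\Big|\int G\,d\nu-\int G\,d\gamma\Big|\le c\sqrt{2\Ent(\nu|\gamma)} .
\end{equation}

\end{document}
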